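# CROSS-VALIDATED DENSITY ESTIMATION WITH AN ARBITRARY CONVEX PENALTY

Claude

*Autonomous unpublished manuscript*

Nonparametric maximum likelihood needs a penalty or a sieve, and the amount of smoothing is often chosen by leave-one-out likelihood cross-validation. We show that convexity in the log-density justifies this choice. For any convex penalty or sieve, any sample space and any true density, the cross-validated likelihood does not overrate the estimator, provided the log-likelihood ratio at a fitted observation is $o(n)$. This condition cannot be relaxed to $O(n)$. We deduce $L_1$ consistency, with no bounds on the smoothing parameter, for every convex roughness penalty of finite order and every density of finite entropy on a cube. For seminorm penalties, such as the total variation of a derivative, we also obtain a Kullback-Leibler oracle inequality with leading constant one.

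*Key words and phrases.* Cross-validation, consistency, penalized likelihood, method of sieves, oracle inequality.

**1. The smoothing problem for maximum likelihood.** Let $x_1,\dots,x_n$ be independent observations with unknown density $f$ relative to a $\sigma$-finite measure $\mu$. For a real-valued function $\eta$ with $\int e^\eta d\mu<\infty$, write $g_\eta=e^\eta/\int e^\eta d\mu$. Many estimators of $f$ are obtained by maximizing

$$\sum_{i=1}^n\log g_\eta(x_i)-\Phi(\eta),\qquad \eta\in\mathcal H. \tag{1.1}$$

We speak of a *convex likelihood estimator* when the set $\mathcal H$ and the penalty $\Phi:\mathcal H\to\mathbb R$ are convex.

The class includes Silverman's (1982) version of the penalized likelihood of Good and Gaskins (1971), and the smoothing splines of Gu and Qiu (1993). It includes total variation penalties on a derivative of the log-density (Koenker and Mizera, 2007), regularized maximum entropy (Dudík et al., 2007), and convexly penalized log-linear and Gaussian graphical models. With $\Phi=0$ it is the method of sieves (Grenander, 1981; Geman and Hwang, 1982), for sieves that are convex on the logarithmic scale.

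Each of these methods has a smoothing parameter $\lambda$, which sets the weight of the penalty or the size of the sieve. Typically the estimate is nearly parametric at one end of the range and degenerates into spikes at the other. Which values in between are suitable depends on $f$.

**2. Cross-validated penalties and sieves.** Let $f_{\lambda,n}$ be the estimate, and let $f^i_{\lambda,n-1}$ be the estimate obtained when the $i$th term is removed from (1.1). Likelihood cross-validation chooses $\lambda$ to maximize

$$L_\lambda=\prod_{i=1}^n f^i_{\lambda,n-1}(x_i).$$

Approximations to this rule are standard for spline density estimates (O'Sullivan, 1988; Gu and Wang, 2003).

Chow, Geman and Wu (1983) proved that the rule is consistent for histograms and compactly supported kernels, when $f$ is bounded with compact support. They posed the smoothing problem for penalized likelihood and sieves as well. They also argued heuristically that cross-validation should do as well as any deterministic choice of $\lambda$, whatever the estimator. And they stressed that $\lambda$ must be left unrestricted, since a prescribed range may do the smoothing by itself.

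The later theory is mostly about estimators that are linear in the data. For kernels, Hall (1987) and Broniatowski et al. (1989) determined how the behavior of $L_\lambda$ depends on the tails. Least squares criteria were shown to be efficient for kernels (Stone, 1984), ridge and spline regression (Li, 1986), and projection estimators (Celisse, 2014; Arlot and Lerasle, 2016). Van der Laan et al. (2004) allow arbitrary density estimators, but these must be bounded away from zero and infinity, and the validation sample must grow, which excludes $L_\lambda$.

For nonlinear estimators, leave-one-out methods are usually studied through *stability*, the property that one observation has little effect on the fit (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Kearns and Ron, 1999). Bousquet and Elisseeff (2002) derive stability from strong convexity of the penalty, so their bounds deteriorate as the penalty is relaxed. Results for high-dimensional regression rest on assumptions about the design and the curvature (Rahnama Rad et al., 2020; Bellec, 2026). Closest in spirit to the present paper is the work of Bellec and Zhang (2021), who bound the error of Stein's risk estimate for convex penalties in Gaussian regression. There the fit is automatically a Lipschitz function of the data. An undersmoothed density estimate has no such property.

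We know of no published proof that unrestricted maximization of $L_\lambda$ is consistent for any roughness penalty, even the cubic spline penalty. We prove it here for all convex roughness penalties of finite order, using an inequality that requires neither stability nor a bound on the size of $\mathcal H$.

**3. Some heuristics on the role of convexity.** Maximizing $L_\lambda$ is the same as minimizing

$$\hat K_\lambda=\frac1n\sum_{i=1}^n\log\frac{f(x_i)}{f^i_{\lambda,n-1}(x_i)}. \tag{3.1}$$

The mean of $\hat K_\lambda$ is $EK(f,f_{\lambda,n-1})$, where $K(f,g)=\int f\log(f/g)$. Good estimators therefore score well on average. The danger is that a bad one scores well by accident, because the terms of (3.1) are dependent and may all err together.

The covariance of the terms at $x$ and $y$ is governed by a product of two influences: that of $x$ on the prediction at $y$, and that of $y$ on the prediction at $x$. Let $g_T$ be the estimate from a sample $T$, and let $T+x$ be $T$ with $x$ added. Convexity gives

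$$K(g_{T+x},g_T)\le\frac1{|T|+1}\log\frac{g_{T+x}(x)}{g_T(x)}. \tag{3.2}$$

The curvature behind (3.2) comes from the normalizing integral, so it is present however weak the penalty may be.

This is not yet stability. An undersmoothed $g_T$ is extremely small over much of the space, and an observation that falls there may change the whole estimate. Call $\log\{f(x)/g_T(x)\}$ the *surprise* of $x$. What (3.2) does imply is that a very surprising $x$ moves only about $1/n$ of the mass into the region that is still more surprising. So, once the logarithm is truncated below, the less surprising of two observations has almost no influence on the prediction at the other. One factor in the product is always small. The sum then behaves like a stochastic integral with a nonanticipating integrand, the order of surprise taking the place of time.

**4. Four results.** (a) *A general inequality.* Fix $n\ge3$ and a convex likelihood estimator, whose $\mathcal H$ and $\Phi$ may depend on $n$. We assume that the maximum in (1.1) is attained for samples of size between $n/2$ and $2n$. Ties may be broken in any measurable way that ignores the order of the sample. With $S_k=(x_1,\dots,x_k)$ and a fixed $0<a<1$, define:

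1. $\rho(t)=(1-a)^{-1}\log\{a+(1-a)t\}$, a truncated logarithm, which satisfies $\rho(t)\ge\log t$;

2. $K_a(f,g)=-\int f\rho(g/f)=(1-a)^{-1}K(f,af+(1-a)g)$, the corresponding loss;

3. $B=\max_{n/2\le k\le2n}E\log_+\{g_{S_k}(x_1)/f(x_1)\}$, a measure of overfitting at a fitted observation.

As $a\to0$, $K_a\to K$. By Pinsker's inequality,

$$\tfrac12(1-a)\|f-g\|_1^2\le K_a(f,g)\le K(f,g). \tag{4.1}$$

THEOREM 1. *There is a constant $C$, depending only on $a$, such that for every density $f$ and every convex likelihood estimator, with $\hat K$ as in* (3.1),

$$E\big\{K_a(f,g_{S_n})-\hat K\big\}_+^2\le C\Big(\frac{B+\log n}{n}\Big)^{1/2}.$$

*If $\lambda^*$ maximizes $L_\lambda$ among $M$ such estimators, and $B$ is the largest of their measures of overfitting, then*

$$EK_a(f,f_{\lambda^*,n})\le\min_\lambda EK(f,f_{\lambda,n-1})+CM^{1/2}\Big(\frac{B+\log n}{n}\Big)^{1/4}.$$

REMARKS.

1. A uniform law of large numbers would make the average overfitting per observation $o(1)$. Theorem 1 needs only $B=o(n)$. If $\mu$ is a probability measure and the estimates are at most $e^b$, then $B\le b+1/e$. No lower bound on the estimates is needed.

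2. On a countable space with counting measure, $B$ is at most the Shannon entropy of $f$. For a table of $p$ binary variables, the bound therefore tends to zero whenever $p=o(n)$, for any convex penalty, even with $2^p-1$ parameters.

3. For each sample size we may exempt a set of samples of probability at most $n^{-2}$, on which the estimate is an arbitrary positive density. The proof covers this extension.

(b) *Consistency with an unrestricted smoothing parameter.* Let $\mu$ be Lebesgue measure on $Q=[0,1]^d$. Let $\mathcal N$ be a finite dimensional space of polynomials containing the constants. We call $J:C(Q)\to[0,\infty]$ a *convex roughness penalty of finite order* if:

A1. $J$ is convex and lower semicontinuous, $J(0)=0$, and $J(\eta+\nu)=J(\eta)$ for $\nu\in\mathcal N$;

A2. the set $\{J\le1\}$ is bounded, modulo $\mathcal N$, in some Hölder space $C^\alpha$, $0<\alpha\le1$;

A3. for some integer $r\ge1$, $J(\psi)\le C(1+\|\psi\|_{C^r})^r$ for all smooth $\psi$.

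Examples are $\int|\nabla^m\eta|^p$ with $p>1$ and $mp>d$, the Lipschitz constant of $\eta$, and, when $d=1$, the total variation of $\eta'$ or of a higher derivative. No relation between $\alpha$ and $r$ is required. For $\lambda>0$ we consider two estimators:

(P) the penalized estimator, with $\mathcal H=\{J<\infty\}$ and $\Phi=(n/\lambda)J$;

(S) the sieve estimator, with $\mathcal H=\{J\le\lambda\}$ and $\Phi=0$.

In (P), the weight $n/\lambda$ stays the same when observations are deleted or added. Following Chow et al., fix $0<\pi<1$ and put $\Lambda_n=\{\lambda>0:L_\lambda\ge\pi\sup_{\gamma>0}L_\gamma\}$.

THEOREM 2. *Assume* A1–A3, *and let $f$ be any density on $Q$ with $\int f\log f<\infty$. For either* (P) *or* (S), *with probability tending to one the estimates exist for all $\lambda>0$ and $\Lambda_n$ is nonempty. Moreover,*

$$\sup_{\lambda\in\Lambda_n}\int|f_{\lambda,n}-f|\to0\quad\text{in probability.}$$

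REMARKS.

1. The density may be unbounded or discontinuous, and may vanish on part of $Q$. Without the entropy condition, every one of the estimates has infinite Kullback-Leibler loss.

2. Perlman's transformation, described by Chow et al., carries the result to $\mathbb R^d$. If the Cauchy distribution function is applied to each coordinate, it suffices that $f$ be bounded and $E\log(1+|x_1|)<\infty$.

3. We obtain convergence in probability, whereas Chow et al. obtain almost sure convergence for their estimators. The original Good-Gaskins penalty, which acts on the square root of the density, is not covered.

(c) *Efficiency.* Suppose now that:

A4. $J$ is a lower semicontinuous seminorm, possibly taking the value $\infty$, and $c\|\nabla^m\eta\|_p\le J(\eta)\le C\|\nabla^m\eta\|_\infty$ for some integer $m$ and some $1\le p\le2$ with $mp>d$.

For $p=1$ the norm on the left is the total variation of the measure $\nabla^m\eta$. By Sobolev's embedding, A4 implies A1–A3. We use the estimator (P), with $\lambda$ in a geometric grid $G=\{\theta^j:j\in\mathbb Z\}$, where $\theta>1$ is fixed. The grid is unbounded in both directions. Define $\Lambda_n$ as before, with $\lambda$ and $\gamma$ in $G$, and put $r_n=n^{-2m/(2m+d)}$.

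THEOREM 3. *Assume* A4, *and let $\log f$ be continuous with $J(\log f)<\infty$. Then for some constant $C$, with probability tending to one,*

$$\sup_{\lambda\in\Lambda_n}K(f,f_{\lambda,n})\le\min_{\lambda\in G}K(f,f_{\lambda,n})+(\log n)^C(r_n/n)^{1/2}.$$

The comparison is with the best $\lambda$ for the observed sample. No estimator has risk of smaller order than $r_n$ uniformly over a ball of $J$ (see Yang and Barron, 1999), and the remainder is smaller than $r_n$ by a power of $n$. For the total variation of $(\log f)'$ on an interval, $r_n=n^{-4/5}$ and the remainder is $n^{-9/10}$ up to logarithms.

(d) *The limits of the method.* Theorem 1 fails if $B=o(n)$ is relaxed to $B=O(n)$. It also fails if convexity in the log-density is replaced by convexity in the density.

THEOREM 4. *Let $f$ be uniform on $[0,1)$. For every $n\ge3$ there is an estimator whose $L_1$ error is almost surely $1/2$, and whose cross-validated likelihood is, with probability $1/2$, equal to $(3/2)^n$ times the likelihood of $f$. It can be taken to be either*

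(i) *a convex likelihood estimator with $\Phi=0$ and $B\le20n$, or*

(ii) *the maximum likelihood estimator over a convex set of densities bounded by* 4.

**5. Proofs.** Write $P\phi=\int\phi f\,d\mu$, and let $P_S$ denote the average over a sample $S$. Put $\ell_S(\eta)=\sum_{x\in S}\log g_\eta(x)$ and $F_S=\ell_S-\Phi$. Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, and recall that $H^2\le K$. Positive constants $c,C$ may change from line to line. In the proofs of Theorems 2 and 3 they may depend on $f$ and $J$, and $n$ is large.

Set $u_S=\rho(g_S/f)$ and

$$W=\frac1n\sum_{i=1}^nu_{S_n-x_i}(x_i)-Pu_{S_n}. \tag{5.1}$$

Since $\rho\ge\log$,

$$K_a(f,g_{S_n})-\hat K\le W. \tag{5.2}$$

The function $\rho(t)$ is Lipschitz both in $t$ and in $\sqrt t$. Hence for any densities $g,g'$,

$$f\,|\rho(g/f)-\rho(g'/f)|\le C|g-g'|,\qquad P\{\rho(g/f)-\rho(g'/f)\}^2\le CH^2(g,g'). \tag{5.3}$$

Also $|\rho(t)|\le C(1+\log_+t)$ and $P(g>tf)\le1/t$. Thus $P\rho(g/f)^4\le C$ for every density $g$.

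PROOF OF THEOREM 1. We use two lemmas, whose proofs are deferred.

LEMMA 1.1. *If $\eta$ maximizes $F_S$, then $F_S(\eta)-F_S(\psi)\ge|S|\,K(g_\eta,g_\psi)$ for all $\psi\in\mathcal H$. In particular,* (3.2) *holds.*

LEMMA 1.2. *Let $T$ be a random sample of size $k$, $n/2\le k<2n$, and let $x,y$ be two further independent observations. With $\Delta_x(y)=u_{T+x}(y)-u_T(y)$,*

$$E|\Delta_x(y)\Delta_y(x)|\le C\varepsilon,\qquad\text{where }\varepsilon=(B+4\log n)/n.$$

By (5.2), the first assertion follows from $EW^2\le C\sqrt\varepsilon$. This bound is trivial if $\varepsilon>1$. Otherwise put $q=\lceil1/\varepsilon\rceil$, so that $q\le n/2$.

Let $T$ consist of $n-q$ observations together with further observations $z_1,\dots,z_N$, where $N$ is an independent Poisson variable with mean $q$. Put

$$U=\sum_{i=1}^Nu_{T-z_i}(z_i),\qquad V=qPu_T.$$

The identities $EN\phi(N-1)=qE\phi(N)$ and $EN(N-1)\phi(N-2)=q^2E\phi(N)$ give

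$$EU^2=qEu_T(x)^2+q^2Eu_{T+y}(x)u_{T+x}(y),$$

$$EUV=q^2Eu_T(x)u_{T+x}(y),\qquad EV^2=q^2Eu_T(x)u_T(y).$$

Therefore

$$E(U-V)^2=qEu_T(x)^2+q^2E\Delta_x(y)\Delta_y(x).$$

(This is the isometry for the extended Poisson integral of Kabanov, 1975.) Always $|T|\ge n/2$, and $|T|\ge2n$ has probability at most $(e/4)^{n/2}$. So Lemma 1.2 gives $E(U-V)^2\le C(q+q^2\varepsilon)\le Cq$.

The event $N=q$ has probability at least $1/(e\sqrt q)$. Given this event, $(U-V)/q$ is distributed as

$$W_I=\frac1q\sum_{i\in I}u_{S_n-x_i}(x_i)-Pu_{S_n},$$

where $I$ is any set of $q$ indices. Hence $EW_I^2\le Cq^{-1/2}\le C\sqrt\varepsilon$. Since $W$ is the average of the $W_I$, Jensen's inequality gives the same bound for $EW^2$.

For the second assertion, note that for every $\lambda$,

$$K_a(f,f_{\lambda^*,n})\le\hat K_\lambda+\Big[\sum_\gamma\{K_a(f,f_{\gamma,n})-\hat K_\gamma\}_+^2\Big]^{1/2},$$

and take expectations.

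PROOF OF LEMMA 1.1. For $0<t<1$, convexity of $\mathcal H$ and $\Phi$ gives

$$F_S(\eta)\ge F_S((1-t)\eta+t\psi)\ge(1-t)F_S(\eta)+tF_S(\psi)-|S|\log\int g_\eta^{1-t}g_\psi^t.$$

Since $-\log z\ge1-z$,

$$F_S(\eta)-F_S(\psi)\ge|S|\int g_\eta\,\frac{1-(g_\psi/g_\eta)^t}{t}.$$

Let $t\downarrow0$ and use monotone convergence. For (3.2), take $S=T+x$ and let $\psi$ be the maximizer for $T$. Then $F_T(\eta)\le F_T(\psi)$, so that $F_S(\eta)-F_S(\psi)\le\log\{g_\eta(x)/g_\psi(x)\}$.

PROOF OF LEMMA 1.2. By the fourth moment bound, an event of probability $O(n^{-2})$ contributes $O(1/n)$ to the expectation. We may therefore discard the event that $T$, $T+x$ or $T+y$ is an exempted sample. We also discard the event that $g_T/f$ or $g_{T+y}/f$ exceeds $n^4$ at $x$, and the same event with $x$ and $y$ interchanged. On what remains,

$$\max\{|\Delta_x(y)|,|\Delta_y(x)|\}\le Cs_0,\qquad s_0=4\log n. \tag{5.4}$$

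Let $s=\log(f/g_T)$ be the surprise, and let $b=\log_+\{g_{T+x}(x)/f(x)\}$, so that $Eb\le B$. By (3.2),

$$K(g_{T+x},g_T)\le2(b+t)/n,\qquad t=\max\{s(x),s_0\}. \tag{5.5}$$

Consider first the event that $s(x)$ and $s(y)$ are both at most $s_0$. Use $2|\Delta_x(y)\Delta_y(x)|\le\Delta_x(y)^2+\Delta_y(x)^2$. When $s(x)\le s_0$, (5.3) and (5.5) give $P\Delta_x^2\le C(b+s_0)/n$. By symmetry, this event contributes at most $C\varepsilon$.

By symmetry again, it remains to treat the event $y\in A$, where $A=\{z:f(z)>0,\ s(z)\ge t\}$. The set $A$ depends only on $(T,x)$, and $\int_Ag_T\le e^{-t}$. Apply the inequality $\int\phi g'\le K(g',g)+\log\int e^\phi g$ with $\phi=(t/2)\chi_A$:

$$\frac t2\int_Ag_{T+x}\le\frac{2(b+t)}n+e^{-t/2}.$$

Divide by $t\ge s_0$ and use (5.3). However large $s(x)$ may be,

$$\int_A|\Delta_x|f\le C\int_A(g_{T+x}+g_T)\le\frac Cn\Big(1+\frac b{s_0}\Big).$$

The other factor, $\Delta_y(x)$, is bounded by (5.4). The contribution is at most $CE(s_0+b)/n\le C\varepsilon$.

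PROOF OF THEOREM 2. A nonconstant polynomial attains its maximum over $Q$ on a null set. By compactness, there is thus a $c_0>0$ with $P(\max\nu-\nu)\ge2c_0\operatorname{osc}\nu$ for all $\nu\in\mathcal N$, where $\operatorname{osc}=\max-\min$. Call a sample $S$ *regular* if $n/2\le|S|\le2n$ and

$$P_S(\max\nu-\nu)\ge c_0\operatorname{osc}\nu\quad\text{for all }\nu\in\mathcal N.$$

By Hoeffding's inequality, applied to a basis of $\mathcal N$, a random sample of such a size is regular with probability at least $1-Ce^{-cn}$. So $S_n$ and its $n$ deleted samples are all regular with probability tending to one. On irregular samples we replace the estimate by the uniform density.

Write $g_\lambda=e^{\eta_\lambda}$ for the estimate from $S$, and $W_\lambda$ for (5.1). Put $b_\lambda=\log(2+\lambda)$ and $\kappa=2r(r+1)$. We need five lemmas.

LEMMA 2.1. *For regular $S$ the estimate exists and is unique, and*

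$$\max\eta_\lambda\le Cb_\lambda,\qquad J(\eta_\lambda)\le C\lambda b_\lambda,\qquad\|\eta_\lambda\|_{C^\alpha}\le C(1+\lambda)b_\lambda.$$

*Further, $\eta_\lambda$ maximizes $\ell_S-w_\lambda J$ over $\{J<\infty\}$, where $w_\lambda$ is nonincreasing and $0\le w_\lambda\le Cnb_\lambda/\lambda$.*

LEMMA 2.2. *For regular $S$, the map $\lambda\mapsto\eta_\lambda$ is continuous into $C(Q)$. If $\lambda_0<\dots<\lambda_N$ divide $[\lambda_0,2\lambda_0]$ into equal parts, then*

$$\sum_{j=1}^NH^2(g_{\lambda_j},g_{\lambda_{j-1}})\le Cb_{\lambda_0}/N.$$

LEMMA 2.3. *For fixed $\bar\lambda$, $\sup_{\lambda\le\bar\lambda}|\hat K_\lambda-K(f,f_{\lambda,n})|=o_P(1)$. Also $\inf_{\lambda>0}\hat K_\lambda\le o_P(1)$.*

LEMMA 2.4. $\sup_{1\le\lambda\le n^\kappa}|W_\lambda|=O_P(n^{-1/8}\log n)$.

LEMMA 2.5. $\inf_{\lambda\ge n^\kappa}\hat K_\lambda\to\infty$ *in probability.*

By Lemmas 2.1 and 2.5, with probability tending to one $0<\sup L_\lambda<\infty$, so that $\Lambda_n$ is nonempty. By Lemma 2.3, $\sup_{\lambda\in\Lambda_n}\hat K_\lambda\le o_P(1)$. Lemma 2.5 then shows that $\Lambda_n\subset(0,n^\kappa)$ with probability tending to one. Uniformly on that interval,

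$$K_a(f,f_{\lambda,n})\le\hat K_\lambda+o_P(1),$$

by Lemma 2.3 for $\lambda\le1$, and by (5.2) and Lemma 2.4 for $\lambda\ge1$. The theorem follows from (4.1).

PROOF OF LEMMA 2.1. It is enough to consider $\eta\in\mathcal H$ with $\int e^\eta=1$ and $F_S(\eta)\ge F_S(0)=0$. Let $M=\max\eta\ge0$. For both estimators, $P_S\eta\ge0$ and $J(\eta)\le\lambda(1+2M)$.

By A1 and A2, $\eta=\nu+\omega$ with $\nu\in\mathcal N$ and $\|\omega\|_{C^\alpha}\le C(1+J(\eta))$. Regularity gives

$$c_0\operatorname{osc}\nu\le P_S(M-\eta)+2\|\omega\|_\infty\le M+2\|\omega\|_\infty.$$

So the Hölder constant of $\eta$ is at most $R=C(1+\lambda)(1+M)$, and $\eta\ge M-1$ within distance $R^{-1/\alpha}$ of its maximum. Hence $1=\int e^\eta\ge ce^MR^{-d/\alpha}$, which forces $M\le Cb_\lambda$. The other two bounds follow, since $\eta$ vanishes somewhere. The Arzelà-Ascoli theorem and A1 give existence, and Lemma 1.1 gives uniqueness.

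For (P), take $w_\lambda=n/\lambda$. For (S), the function $\lambda\mapsto\ell_S(\eta_\lambda)$ is concave and nondecreasing. Let $w_\lambda$ be its right derivative. Then, whenever $J(\psi)<\infty$,

$$\ell_S(\psi)-w_\lambda J(\psi)\le\ell_S(\eta_\lambda)-w_\lambda\lambda\le\ell_S(\eta_\lambda)-w_\lambda J(\eta_\lambda).$$

Taking $\psi=0$ gives the bound on $w_\lambda$. Taking $\psi=\eta_\lambda$ shows that $J(\eta_\lambda)=\lambda$ if $w_\lambda>0$.

PROOF OF LEMMA 2.2. Let $\lambda<\lambda'$. Apply Lemma 1.1 to $\ell_S-w_\lambda J$ and to $\ell_S-w_{\lambda'}J$, and add:

$$2|S|\,H^2(g_\lambda,g_{\lambda'})\le(w_\lambda-w_{\lambda'})\{J(\eta_{\lambda'})-J(\eta_\lambda)\}.$$

Now sum along the partition. For (P), the first factor is at most $n/(N\lambda_0)$, and the second is nonnegative and telescopes. For (S), the product is at most $(w_\lambda-w_{\lambda'})\lambda_0/N$, and the first factor telescopes. In either case Lemma 2.1 gives the stated bound.

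The same inequality gives continuity in $H$. Continuity in $C(Q)$ follows, because locally in $\lambda$ the $\eta_\lambda$ lie in a compact set.

PROOF OF LEMMA 2.3. For $\lambda\le\bar\lambda$, the fitted log-densities of all regular samples lie in one compact subset of $C(Q)$. By (3.2), deleting an observation moves the estimate by $O(n^{-1/2})$ in $H$. By compactness, it moves $\eta_\lambda$ by $o(1)$ in $C(Q)$, uniformly. The law of large numbers is uniform over a compact set, so

$$n^{-1}\log L_\lambda=P_{S_n}\eta_\lambda+o_P(1)=P\eta_\lambda+o_P(1)$$

uniformly in $\lambda\le\bar\lambda$. Since $P_{S_n}\log f\to P\log f$, the first assertion follows.

For smooth $\psi$ and fixed $\lambda>J(\psi)$, both estimators satisfy $P_{S_n}\eta_\lambda\ge P_{S_n}\log g_\psi-J(\psi)/\lambda$. Therefore

$$\hat K_\lambda\le K(f,g_\psi)+J(\psi)/\lambda+o_P(1).$$

We can make $K(f,g_\psi)$ arbitrarily small, by truncating $\log f$ and then approximating it boundedly and almost everywhere by smooth functions. Then take $\lambda$ large.

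PROOF OF LEMMA 2.4. For $\lambda\le2n^\kappa$, Lemma 2.1 gives $B\le C\log n$. By the proof of Theorem 1,

$$EW_\lambda^2\le\sigma^2=C(n^{-1}\log n)^{1/2}.$$

Partition $[\lambda_0,2\lambda_0]$ as in Lemma 2.2. By Minkowski's inequality and (5.3),

$$E(W_{\lambda_j}-W_{\lambda_{j-1}})^2\le C\sum_{k=n-1}^nEH^2(f_{\lambda_j,k},f_{\lambda_{j-1},k}).$$

The sum of these terms over $j$ is at most $C(\log n)/N$. Since

$$\max_jW_{\lambda_j}^2\le W_{\lambda_0}^2+\sum_j|W_{\lambda_j}+W_{\lambda_{j-1}}|\,|W_{\lambda_j}-W_{\lambda_{j-1}}|,$$

the Cauchy-Schwarz inequality gives $E\max_jW_{\lambda_j}^2\le\sigma^2+C\sigma\sqrt{\log n}$. Let $N\to\infty$ through powers of two. By continuity, the bound holds for the supremum over $[\lambda_0,2\lambda_0]$. Finally, $O(\log n)$ such intervals cover $[1,n^\kappa]$.

PROOF OF LEMMA 2.5. Let $S$ be regular and $\lambda\ge n^\kappa$, and put $\delta=\lambda^{-2/\kappa}\le n^{-2}$. By mollifying an indicator, choose a smooth $0\le\phi\le1$ that vanishes on $S$, equals one at distance at least $\delta$ from $S$, and has $\|\phi\|_{C^r}\le C\delta^{-r}$. By A3, $\psi=-\phi/\delta$ satisfies $J(\psi)\le C\delta^{-r(r+1)}=C\lambda$.

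We have $\ell_S(\psi)=-|S|\log\int e^\psi$. Since $\int g_\lambda\log g_\lambda\ge0$, we also have $K(g_\lambda,g_\psi)\ge\delta^{-1}\int g_\lambda\phi+\log\int e^\psi$. Lemma 1.1, applied to $\ell_S-w_\lambda J$, therefore gives

$$\delta^{-1}\int g_\lambda\phi\le\max\eta_\lambda+w_\lambda J(\psi)/|S|\le Cb_\lambda.$$

The set $\{\phi<1\}$ has volume at most $Cn\delta^d\le C\delta^{1/2}$. By Cauchy-Schwarz on this set and on its complement, $\int g_\lambda^{1/2}\le C\delta^{1/4}$. Hence also $\int g_\lambda^{3/4}\le C\delta^{1/8}$.

For any two densities,

$$\int|g^{3/4}-g'^{3/4}|\le\tfrac32\Big(\int g^{1/2}+\int g'^{1/2}\Big)^{1/2}H(g,g').$$

Sum this along the partitions of Lemma 2.2 and pass to the limit, to obtain

$$\int\sup_{\lambda\le\gamma\le2\lambda}g_\gamma^{3/4}\le C\delta^{1/8}b_\lambda^{1/2}.$$

Summing over $\lambda=2^jn^\kappa$, $j\ge0$, shows that $\Gamma_S=\sup_{\lambda\ge n^\kappa}g_\lambda^{3/4}$ satisfies $\int\Gamma_S\to0$, uniformly over regular $S$. Put $\Gamma_S=0$ for irregular $S$. When the deleted samples are regular, Jensen's inequality gives

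$$\sup_{\lambda\ge n^\kappa}\frac3{4n}\log L_\lambda\le P_{S_n}\log f+\log\Big\{\frac1n\sum_{i=1}^n\frac{\Gamma_{S_n-x_i}(x_i)}{f(x_i)}\Big\}.$$

The expression in braces has mean at most $E\int\Gamma_{S_{n-1}}$, which tends to zero. The right side therefore tends to $-\infty$ in probability.

PROOF OF THEOREM 3. Write $X\lesssim Y$ for $X\le C(\log n)^CY$. Put $K_\lambda=K(f,f_{\lambda,n})$ and

$$D(\lambda)=(\lambda^2/n)^{d/(2m-d)}.$$

This quantity plays the part of an effective dimension. Note that $2m>d$, and that $D(1/r_n)=nr_n<n^{1/2}$.

LEMMA 3.1. *With probability tending to one, for all $\lambda\in G$ with $\lambda\ge1/r_n$,*

$$\min(K_\lambda,\hat K_\lambda)\ge c\min\{D(\lambda),n^{9/10}\}/n.$$

LEMMA 3.2. *Fix $A\ge1$. With probability tending to one, for all $\lambda\in G$ with $\lambda\le(\log n)^A/r_n$,*

$$|\hat K_\lambda-K_\lambda|\lesssim\{(K_\lambda+r_n)/n\}^{1/2},$$

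*and $K_{\lambda^\circ}\lesssim r_n$ at the first grid point $\lambda^\circ$ above $1/r_n$.*

By Lemma 3.2 with $A=1$, both $K_{\lambda^\circ}$ and $\hat K_{\lambda^\circ}$ are $\lesssim r_n$. If $A$ is large enough, Lemma 3.1 then places $\Lambda_n$, and the minimizers of $K_\lambda$, below $(\log n)^A/r_n$.

Apply Lemma 3.2 with this $A$. For $\lambda\in\Lambda_n$ we have $\hat K_\lambda\lesssim r_n$, and hence $K_\lambda\lesssim r_n$. At a minimizer of $K_\lambda$ the same bound is immediate. So $|\hat K_\lambda-K_\lambda|\lesssim(r_n/n)^{1/2}$ at all these points. The members of $\Lambda_n$ minimize $\hat K_\lambda$ to within $n^{-1}\log(1/\pi)$, and the theorem follows.

The two lemmas rest on three others. The first is the argument of Rogers and Wagner (1978), and its norms are those of $L_2(P)$.

LEMMA 3.a. *For any symmetric, measurable assignment $S\mapsto u_S$, the variable* (5.1) *satisfies*

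$$EW^2\le\frac2nE\|u_{S_{n-1}}\|^2+2\sum_{k=n-1}^nE\|u_{S_k}-u_{S_{k-1}}\|^2.$$

LEMMA 3.b. *Let $e_j^2=2^{jd}n^{-1}\log n$, $j\ge0$. There is a $C_1$ such that a random sample $S$ of size $n-2$, $n-1$ or $n$ is, with probability at least $1-n^{-3-m/d}$, regular and such that*

$$|(P_S-P)v|\le C_1e_j\{\|v\|_1+2^{-jm}J(v)\} \tag{5.6}$$

*for all $v\in C(Q)$ and all $j$ with $e_j\le1$. We call such a sample* good.

LEMMA 3.c. *Fix $\lambda_0>0$. Let $S$ be good, $\lambda\ge\lambda_0$ and $D(\lambda)\le n^{9/10}$. Put $v=\log(g_\lambda/f)$ and $I=\int(g_\lambda-f)v$. Then each of*

$$K(f,g_\lambda),\qquad I,\qquad J(v)/\lambda,\qquad P_Sv$$

*is at most $C(1/\lambda+e^2)$, where $e^2\lesssim\{1+D(\lambda)\}/n$.*

PROOF OF LEMMA 3.a. Let $\bar u=u-Pu$. Then $W$ is the sum of $n^{-1}\sum_i\bar u_{S_n-x_i}(x_i)$ and $n^{-1}\sum_iP(u_{S_n-x_i}-u_{S_n})$. The second part has mean square at most $E\|u_{S_n}-u_{S_{n-1}}\|^2$. In the square of the first, the diagonal terms contribute at most $n^{-1}E\|u_{S_{n-1}}\|^2$. For the other terms, let $T=S_n-x_1-x_2$. Because of the centering,

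$$E\,\bar u_{T+x_2}(x_1)\,\bar u_{T+x_1}(x_2)=E\,(\bar u_{T+x_2}-\bar u_T)(x_1)\,(\bar u_{T+x_1}-\bar u_T)(x_2)\le E\|u_{S_{n-1}}-u_{S_{n-2}}\|^2.$$

PROOF OF LEMMA 3.b. Let $\Pi_l$ be the orthogonal projection in $L_2(Q)$ onto functions that are polynomials of degree less than $m$ on each dyadic cube of side $2^{-l}$. The Bramble-Hilbert lemma (Brenner and Scott, 2008, Chapter 4; for $p=1$, after mollification) gives

$$\|v-\Pi_lv\|_p\le C2^{-lm}J(v),\qquad\|v-\Pi_lv\|_\infty\le C2^{-l(m-d/p)}J(v). \tag{5.7}$$

Let $\zeta_l$ be the element of the range of $\Pi_l$ that represents $P_S-P$ on that range. Apply Bernstein's inequality to a polynomial basis on each cube. With the required probability, $\|\zeta_l\|_\infty\le Ce_l$ at all levels with $e_l\le1$, and each cube of the last such level contains at most $C\log n$ observations. At finer levels it follows that $\|\zeta_l\|_\infty\le Ce_l^2$, while always $\|\zeta_l\|_1\le C$. So, with $p'$ conjugate to $p$ and $l\ge j$,

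$$\|\zeta_l\|_{p'}\le C\max(e_l,e_l^{2/p})\le Ce_j2^{(l-j)d/p}.$$

For $J(v)<\infty$,

$$(P_S-P)v=\int\zeta_jv+\sum_{l>j}\int\zeta_l(\Pi_lv-\Pi_{l-1}v).$$

Now (5.6) follows from Hölder's inequality, (5.7) and $m>d/p$.

PROOF OF LEMMA 3.c. Take the least $j\ge0$ with $4C_1e_j2^{-jm}\le1/\lambda$, and put $e=e_j$. Then $e^2\lesssim\{1+D(\lambda)\}/n$, so $e\to0$ uniformly. Let $J_0=J(\log f)$. Lemma 1.1 with $\psi=\log f$, followed by (5.6), gives

$$I+\frac{J(\eta_\lambda)-2J_0}\lambda\le(P_S-P)v\le C_1e\|v\|_1+\frac{J(\eta_\lambda)+J_0}{4\lambda}.$$

Since $f$ is bounded below,

$$I=\int f\{\exp(v)-1\}v\ge c\int\min(v^2,|v|). \tag{5.8}$$

For small $e$, therefore, $C_1e\|v\|_1\le I/2+Ce^2$. This bounds $I$, $J(v)/\lambda$ and $(P_S-P)v$. Finally, $0\le-Pv=K(f,g_\lambda)\le I$.

We record one consequence of (3.2) for $\lambda$ in the range of Lemma 3.c. Replace the estimate by $f$ on samples that are not good. With probability tending to one, this changes no $K_\lambda$ or $\hat K_\lambda$. Write $v_S=\log(g_S/f)$. Since $\lambda\le n^{m/d}$, Lemma 2.1 gives $|v_S|\lesssim n^{m/d}$, so the samples that are not good contribute $O(1/n)$ when we take expectations in (3.2). For $k=n-1$ and $k=n$,

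$$k\beta_k^2\le EP_{S_k}v_{S_k}-EPv_{S_{k-1}}+C/n,\qquad\text{where }\beta_k^2=EH^2(g_{S_k},g_{S_{k-1}}). \tag{5.9}$$

PROOF OF LEMMA 3.1. Fix a smooth nonzero $\phi$, with $|\phi|\le1$, supported in the interior of $Q$. Let $\phi_1,\phi_2,\dots$ be its rescaled copies on the dyadic cubes of level $l$, where $l$ is large and $2^{ld}\le n$. The variables $\xi_i=(P_{S_n}-P)\phi_i$ satisfy

$$E\xi_i^2\ge c(n2^{ld})^{-1},\qquad E\xi_i^4\le C(n2^{ld})^{-2}.$$

Hence $E|\xi_i|\ge c(n2^{ld})^{-1/2}$. One observation changes $\sum|\xi_i|$ by at most $2/n$. By the bounded differences inequality, $\sum|\xi_i|\ge c(2^{ld}/n)^{1/2}$ except with probability $\exp(-c2^{ld})$.

Put $\psi=\sum\operatorname{sign}(\xi_i)\phi_i$. Comparing $\eta_\lambda$ with $\eta_\lambda+t\psi$ as $t\downarrow0$ gives $P_{S_n}\psi-\int f_{\lambda,n}\psi\le J(\psi)/\lambda\le C2^{lm}/\lambda$. Thus, for every $\lambda$,

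$$\|f_{\lambda,n}-f\|_1\ge(2^{ld}/n)^{1/2}\Big[c-C\{2^{ld}/D(\lambda)\}^{(2m-d)/(2d)}\Big].$$

Choose $2^{ld}$ comparable to a small fixed multiple of $\min\{D(\lambda),n^{9/10}\}$, and sum the exceptional probabilities over $l$. By (4.1), with probability tending to one,

$$K_\lambda\ge K_a(f,f_{\lambda,n})\ge c\min\{D(\lambda),n^{9/10}\}/n\quad\text{for all }\lambda\ge1/r_n. \tag{5.10}$$

It remains to treat $\hat K_\lambda$. Lemma 2.5 covers $\lambda\ge n^\kappa$. Below $n^\kappa$ it suffices, by (5.2), that $W_\lambda$ be negligible beside the right side of (5.10). When $D(\lambda)>n^{9/10}$, this is Lemma 2.4.

When $D(\lambda)\le n^{9/10}$, we have $1/\lambda\le D(\lambda)/n$. Lemma 3.c and (5.9) give $\beta_k^2\lesssim D(\lambda)/n^2$. Then (5.3) and Lemmas 3.a and 3.c give $EW_\lambda^2\lesssim D(\lambda)/n^2$. There are $O(\log n)$ such grid points, and $D(\lambda)\ge n^{d/(2m+d)}$ at each. By Chebyshev's inequality, $nW_\lambda/D(\lambda)\to0$ in probability, uniformly over them.

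PROOF OF LEMMA 3.2. For a regular sample, comparing $\eta_\lambda$ with $\Pi_0\eta_\lambda$ and using (5.7) gives $(n/\lambda)J(\eta_\lambda)\le CnJ(\eta_\lambda)$. So $J(\eta_\lambda)=0$ for all $\lambda$ up to some fixed $\lambda_0\in G$, and these estimates coincide. We need only consider the $O(\log n)$ grid points between $\lambda_0$ and $(\log n)^A/r_n$. Lemma 3.c applies to them. It gives $K_{\lambda^\circ}\lesssim r_n$, and $J(v_S)\lesssim1$ for good $S$.

We claim that $\|v_S\|_\infty\le C$. On each cube, $|\Pi_lv|$ is at most a constant times the average of $|v|$. By (5.7) and (5.8), for every $l$,

$$\|v\|_\infty\le C\{1+2^{ld}I+2^{-l(m-d/p)}J(v)\}.$$

If $\lambda\le\sqrt n$, then $I$ and $J(v)$ are bounded, and we take $l=0$. Otherwise $I\lesssim n^{-1/2}$, and we take $2^{ld}$ of order $n^{1/4}$. This proves the claim. Among $f$ and these estimates, therefore, $K$, $H^2$ and the squared $L_2$ distance between log-densities agree up to constant factors.

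Fix one nonrandom good sample $S^0$ of size $n$. For a good $S$ of size $k$, put $z=v_S-v_{S^0}$. Apply Lemma 1.1 to both samples and add. The penalties cancel, leaving

$$ck\|z\|_2^2\le(kP_S-nP_{S^0})z.$$

By (5.6), with $2^{jd}$ of order $nr_n$, both $|(P_S-P)z|$ and $|(P_{S^0}-P)z|$ are $\lesssim r_n^{1/2}\|z\|_2+r_n$. Since $|(n-k)Pz|\le C$, it follows that

$$\|z\|_2^2\lesssim r_n,\qquad|(P_S-P)z|\lesssim r_n. \tag{5.11}$$

Now $(P_{S_k}-P)v_{S^0}$ has mean zero, and $|EP(v_{S_k}-v_{S_{k-1}})|\le C\beta_k$. So (5.9) and (5.11) give $k\beta_k^2\lesssim r_n+\beta_k$, whence $\beta_k^2\lesssim r_n/n$.

Apply Lemma 3.a with $u_S=v_S$, for which (5.1) is exactly $K_\lambda-\hat K_\lambda$:

$$E(K_\lambda-\hat K_\lambda)^2\lesssim(\|v_{S^0}\|_2^2+r_n)/n.$$

By (5.11), $\|v_{S^0}\|_2^2\lesssim K_\lambda+r_n$ when $S_n$ is good. Chebyshev's inequality and a union bound over the grid points complete the proof.

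PROOF OF THEOREM 4. We build a parity-type rule, of the kind used by Kearns and Ron (1999), into a convex model. For each set $S\subset[0,1)$ with $1\le|S|\le2n$, let $q_S(y)=3/2$ if the fractional part of $y+\sum_{x\in S}x$ is less than $1/2$, and let $q_S(y)=1/2$ otherwise. Then $q_S$ is a density with $\|q_S-f\|_1=1/2$. The $n$ numbers $q_{S_n-x_i}(x_i)$ coincide, and equal $3/2$ with probability $1/2$. It is therefore enough to find estimators of types (i) and (ii) that agree with $q_S$ off $S$.

Put $h_k=20n-2k$. Suppose that $|S|=k$ and $S'\ne S$, and that a function $\phi$ equals $h_{|S'|}$ on $S'$ and is at most $8n$ elsewhere. Then

$$\sum_{x\in S}\phi(x)\le k(h_k-2). \tag{5.12}$$

Indeed, if $|S'|>k$, every term is at most $h_k-2$. Otherwise $j=|S\setminus S'|\ge\max(1,k-|S'|)$, and the sum is at most

$$(k-j)(h_k+2j)+8nj\le kh_k-j(12n-4k)\le kh_k-2k.$$

For (i), let $\eta_S$ equal $h_{|S|}$ on $S$ and $\log q_S$ elsewhere, and let $\mathcal H$ be the convex hull of these functions. Suppose that $\eta\in\mathcal H$ gives total weight $t$ to functions other than $\eta_S$. Then $\eta\ge\eta_S-t\log3$ almost everywhere. By (5.12),

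$$\ell_S(\eta)\le kh_k-kt(2-\log3),\qquad\text{while}\qquad\ell_S(\eta_S)=kh_k.$$

So $\eta_S$ is the unique maximizer, and $B\le20n$.

For (ii), let $p_S$ equal $h_{|S|}/(5n)$ on $S$ and $q_S$ elsewhere. These are densities bounded by 4. By (5.12) with $\phi=5np_{S'}$, every member of their convex hull other than $p_S$ has arithmetic mean over $S$ less than $h_k/(5n)$. Its geometric mean over $S$ is then also less than $h_k/(5n)$, so $p_S$ is the unique maximum likelihood estimate.
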